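\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title[Adam and RMSprop with sharp memory errors]{Convergence rates for Adam and
RMSprop with full control of the hyperparameters and sharp memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Adam optimizer depends on step sizes $\gamma_n$, a momentum parameter $\alpha$,
a second moment parameter $\beta$, and a regularization parameter $\eps$. For
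$\alpha=0$, that is, for RMSprop, Dereich and Jentzen recently bounded the stopped
optimization error with constants that do not depend on the hyperparameters. They
assume a Polyak--\L ojasiewicz inequality, bounded and non-degenerate stochastic
gradients, and a problem-dependent lower bound on $\beta$.

We prove such a bound for Adam, uniformly in $0\le\alpha\le\beta<1$ and
$\eps\in[0,1]$, and for stochastic gradients that only have bounded fourth moments.
The memory error is of order $(1-\beta)^2/(1-\alpha)$. We show that this order is
attained and that no lower moment suffices. We also remove the non-degeneracy
assumption for RMSprop with bounded stochastic gradients. The worst-case limiting
error then has the exact order $(1-\beta)/|\ln(1-\beta)|$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Large neural networks are mostly trained with adaptive variants of stochastic
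gradient descent, above all Adam \cite{KB} and its momentum-free version RMSprop
\cite{TH}. These methods are run close to the boundary of their parameter range. The
momentum parameter $\alpha$ and the second moment parameter $\beta$ are close to $1$,
and the regularization parameter $\eps$ is close to $0$. An error estimate is
informative there only if its constants stay bounded in these limits.

Dereich and Jentzen \cite{DJ} pose the problem of finding such estimates for adaptive
methods and essentially solve it for RMSprop. In this work we extend their theorem to
Adam and to unbounded stochastic gradients, we prove matching lower bounds for the
memory error, and we determine what remains true without their key non-degeneracy
hypothesis.

\subsection{The Adam and RMSprop methods}

We use the framework of \cite{DJ}. An \emph{innovation} $(X,U)$ consists of a random
variable $U$ with values in a measurable space $\mathcal U$ and a measurable map
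$X\colon\R^d\times\mathcal U\to\R^d$. Let $U_1,U_2,\dots$ be independent copies of $U$
and let $\cF_n=\sigma(U_1,\dots,U_n)$. Throughout,
\[
 0\le\alpha\le\beta<1,\qquad \eps\in[0,1],\qquad \gamma_1\ge\gamma_2\ge\dots>0,
 \qquad \theta_0\in\R^d,
\]
and $t_n=\gamma_1+\dots+\gamma_n$. With the weights
\[
 a_{n,k}=\frac{(1-\alpha)\alpha^{n-k}}{1-\alpha^n},\qquad
 b_{n,k}=\frac{(1-\beta)\beta^{n-k}}{1-\beta^n},\qquad 1\le k\le n,
\]
the \emph{Adam algorithm} is defined by $X_n=X(\theta_{n-1},U_n)$ and
\begin{equation}\label{eq:adam}
 m_n=\sum_{k=1}^na_{n,k}X_k,\quad v_n=\sum_{k=1}^nb_{n,k}X_k^2,\quad
 Y_n=\frac{m_n}{\eps+\sqrt{v_n}},\quad \theta_n=\theta_{n-1}+\gamma_nY_n .
\end{equation}
Operations on vectors act coordinatewise, $0^0=1$, and $0/0=0$. The case $\alpha=0$
is the \emph{RMSprop algorithm}. For a measurable set $V\subseteq\R^d$ and a function
$F\colon\R^d\to[0,\infty)$ we consider two conditions.
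\begin{itemize}
\item[(PL)] $F$ has a globally $L$-Lipschitz continuous gradient, and for all
$\theta\in V$ one has $\E[X(\theta,U)]=-\nabla F(\theta)$ and
$F(\theta)\le\Lambda|\nabla F(\theta)|^2$.
\item[(M)] For all $\theta\in V$ and all $i$ one has
$\|X^{(i)}(\theta,U)\|_{L^2}\ge\sigma$ and $\|X^{(i)}(\theta,U)\|_{L^4}\le K$.
\end{itemize}
As in \cite{DJ}, we study the stopped error
\[
 \cE_n=\E\bigl[F(\theta_n)\1_{\{\tau\ge n\}}\bigr],\qquad
 \tau=\inf\{n\in\N_0\colon\theta_n\notin V\}.
\]

\subsection{Main result: Error analysis for Adam with full control of the
hyperparameters}

Empty sums and maxima are zero.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $L,\Lambda,\sigma,K,\bar\gamma\in(0,\infty)$. There exist
$C,\eta,\gamma_0\in(0,\infty)$, depending only on these numbers, such that the
following holds under {\rm(PL)} and {\rm(M)} for all $0\le\alpha\le\beta<1$,
$\eps\in[0,1]$, and $n\in\N$.
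\begin{enumerate}
\item If $\gamma_1\le\gamma_0$ and $s_n=\sum_{k=2}^n\min\{\gamma_k,1-\alpha\}$, then
\begin{equation}\label{eq:main}
 \cE_n\le Ce^{-\eta s_n}+C\max_{2\le j\le n}\gamma_je^{-\eta(s_n-s_j)/2}
 +C\,\frac{(1-\beta)^2}{1-\alpha}.
\end{equation}
\item If $\alpha=0$, $\gamma_1\le\bar\gamma$, and $\eta_0=[2\Lambda(K+1)]^{-1}$, then
\begin{equation}\label{eq:main2}
 \cE_n\le e^{-\eta_0(t_n-t_1)}\Bigl[\sqrt{F(\theta_0)}+\gamma_1\sqrt{Ld/2}\Bigr]^2
 +C\max_{2\le j\le n}\gamma_je^{-\eta_0(t_n-t_j)/2}+C(1-\beta)^2.
\end{equation}
\end{enumerate}
\end{theorem}

Item (ii) contains \cite[Theorem~1.1]{DJ}, with the same initialization term and the
same exponential rate. Indeed, that theorem assumes on $V$ that
$\|X^{(i)}(\theta,U)\|_{L^\infty}\le K$ and that the innovation is $(c,q)$-regular,
that is,
\[
 -\ln\E\bigl[e^{-\lambda X^{(i)}(\theta,U)^2}\bigr]\ge\min\{c\lambda,q\}
 \qquad\text{for all }\lambda\ge0.
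\]
By Jensen's inequality this gives (M) with $\sigma^2=c$. Its step size condition
says precisely that the maximum in \eqref{eq:main2} is at most
$C_{\mathrm{dec}}\gamma_n$. Its further conditions $\beta\ge1/2$ and
$q+3\ln\beta\ge\rho>0$ are not needed here.

In item (i) no relation between the step sizes and $1-\alpha$ is required, and
$\alpha=\beta$ is allowed. The memory error in \eqref{eq:main} is at most
$C(1-\beta)$, so it vanishes as $\beta\to1$ uniformly in $\alpha\le\beta$. Like the
bound in \cite{DJ}, ours apply only until the process leaves $V$. Unlike \cite{DJ},
we do not give $C$ in closed form.

\subsection{Further results: Degenerate innovations and lower bounds}

The next theorem removes the non-degeneracy hypothesis from the setting of \cite{DJ}.
The limiting error still vanishes as $\beta\to1$, uniformly in $\eps$, but its order
changes.

\begin{theorem}\label{thm:deg}
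Let $\alpha=0$, $\beta\in[1/2,1)$, $\gamma_n\to0$, $t_n\to\infty$, and set
$\varrho=(1-\beta)/|\ln(1-\beta)|$.
\begin{enumerate}
\item Let $K\ge1$. Assume {\rm(PL)} and $\|X^{(i)}(\theta,U)\|_{L^\infty}\le K$ for
all $\theta\in V$ and all $i$. Then for every $\eps\in[0,1]$,
\[
 \limsup_{n\to\infty}\cE_n\le396\,d\Lambda K^2\varrho .
\]
\item There are absolute constants $c>0$ and $\beta_0<1$ with the following property.
For every $\beta\ge\beta_0$ there is a problem as in {\rm(i)}, with convex quadratic
$F$ and $(d,L,\Lambda,K)=(2,2,\frac12,4)$, such that
$\limsup_n\cE_n\ge c\varrho$ whenever $\eps\le\varrho$ and
$\gamma_1\le\frac12\sqrt{1-\beta}$.
\end{enumerate}
\end{theorem}

The memory error and the moment assumption in Theorem~\ref{thm:main} are optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following is true.
\begin{enumerate}
\item Let $d=1$, $F(\theta)=\theta^2/2$, $V=[-4,4]$, $\theta_0=0$,
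$X(\theta,U)=U-\theta$, $\P(U=2)=\frac13$, and $\P(U=-1)=\frac23$. If
$\gamma_1\le(1-\alpha)\sqrt{1-\beta}$ and $t_n\to\infty$, then
$\limsup_n\cE_n\ge c(1-\beta)^2$.
\item For all $\alpha\le\beta$ and $\eps$ there are step sizes with $\gamma_1$
arbitrarily small, $\gamma_n\to0$, $t_n\to\infty$, and a problem in dimension $d\le2$
which satisfies {\rm(PL)} and {\rm(M)} with $(L,\Lambda,\sigma,K)=(1,\frac12,1,6)$,
such that $\limsup_n\cE_n\ge c(1-\beta)^2/(1-\alpha)$.
\item For every $p\in[2,4)$, both items of Theorem~\ref{thm:main} become false if
$L^4$ is replaced by $L^p$ in {\rm(M)}.
\end{enumerate}
\end{theorem}

Item (i) proves the sharpness of the exponent $2$, which is suggested in
\cite{DJ,DDJW} on the basis of simulations. For $\alpha\ge1/2$ the innovation in item
(ii) is only measurable in $\theta$ and depends on the hyperparameters. We do not
claim that the factor $(1-\alpha)^{-1}$ is needed for smooth innovations.

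\subsection{Example: Adam for least squares with unbounded data}

\begin{cor}\label{cor:ls}
Let $M\in\R^{m\times d}$ and let $U$ be an $\R^m$-valued random variable such that
$\E|U|^4<\infty$ and no coordinate of $M^{\mathsf T}U$ is almost surely constant. Let
\[
 X(\theta,U)=2M^{\mathsf T}(U-M\theta),\qquad
 F(\theta)=\E|M\theta-U|^2-\inf_{\vartheta\in\R^d}\E|M\vartheta-U|^2,
\]
let $V$ be a ball, and let $\nu\in[0,1)$. Then there exist $C,\eta,\gamma_0>0$ such
that for all $\alpha\le\beta$, all $\eps\in[0,1]$, and $\gamma_n=\gamma_1n^{-\nu}$
with $\gamma_1\le\gamma_0$, one has for every $n\in\N$ that
\[
 \cE_n\le C\exp\Bigl(-\eta\sum_{k=2}^n\min\{\gamma_k,1-\alpha\}\Bigr)
 +C\gamma_n+C\,\frac{(1-\beta)^2}{1-\alpha}.
\]
\end{cor}

Minibatches are included by taking $U$ to be the batch mean. The corresponding result
\cite[Theorem~1.2]{DJ} requires $\alpha=0$ and compactly supported data with a bounded
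density.

\subsection{Short literature review and key novelty of this work}

The closest work is \cite{DJ}. We also mention the following results.
\begin{itemize}
\item For Adam on smooth strongly convex problems with bounded data,
\cite[Theorem~1.2]{DDJW} and \cite[Theorem~1.1]{DDJ} bound the $L^p$-distance to the
minimizer. For large batches the bound is a term of order $1-\beta$ plus
$c\sqrt{\gamma_n}$, where $\eps>0$ is fixed and $c$ depends on $(\alpha,\beta)$. The
result in \cite{DDJ} needs no stopping.
\item For smooth non-convex problems, \cite{Zou,DBBU,ADOPT} bound averages or minima of
gradient norms, with a residual term of order $\sqrt{1-\beta}$. For finite sums we
refer to \cite{Zhang}. Liu \cite{Liu} treats $\eps\ge0$, $\alpha=\beta$, and heavy
tails for nonsmooth problems, with random step sizes and averaged iterates.
\item Reddi, Kale, and Kumar \cite{RKK} showed that rare large gradients can make Adam
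drift in the wrong direction. This mechanism underlies Theorem~\ref{thm:deg}(ii). The
slowdown caused by outliers stored in $v_n$, which we use for
Theorem~\ref{thm:lower}(iii), is studied in \cite{Kim}.
\end{itemize}

Several of our tools are known. The energy of Adam (objective plus weighted kinetic
energy) appears in \cite{BB,dSG}. Adding a gradient--velocity cross term is a standard
device for momentum methods \cite{AGV,GK}; see \cite{Ny,ZJG} for related Lyapunov
functions for Adam. The lower tail estimate in Lemma~\ref{le:basic} is Maurer's
argument \cite{Mau}. Section~\ref{sec:deg} telescopes $\ln v_n$ as in \cite{DBBU} and
$v_n^{-1/2}$ as in \cite{CLSH}.

To our knowledge, three ingredients are new. The first is a choice of time-dependent
Lyapunov coefficients which works for all ratios of $\gamma_n$, $1-\alpha$, and
$1-\beta$ at once. The second is a decoupling estimate which shows that large values of
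$v_n$ are harmless under a fourth moment bound. The third is a pathwise inequality which
charges the bias caused by a large gradient to the resulting jump of $\ln v_n$; it
produces the logarithm in Theorem~\ref{thm:deg}. The inverse moment bounds of \cite{DJ}
are not used.

\subsection{Overview and structure of this work}

Section~\ref{sec:basic} collects estimates for $v_n$. Section~\ref{sec:rec} proves a
one-step recursion and Section~\ref{sec:dec} the decoupling estimate.
Section~\ref{sec:comb} combines them to prove Theorem~\ref{thm:main}.
Section~\ref{sec:deg} proves Theorem~\ref{thm:deg}(i). Section~\ref{sec:ex} contains
the lower bounds and the proof of Corollary~\ref{cor:ls}.

\section{Technical estimates for the second moment process}\label{sec:basic}

This section replaces the factor $(\eps+\sqrt{v_n})^{-1}$ by a bounded and slowly
varying one, and shows that the resulting error is negligible.

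In Sections~\ref{sec:basic}--\ref{sec:comb} we assume (PL), (M), and
$\gamma_1\le\bar\gamma$, where without loss of generality $\bar\gamma\ge1$. The letter
$C$ denotes constants which depend only on $d,L,\Lambda,\sigma,K,\bar\gamma$. We may
assume $\theta_0\in V$, since otherwise $\cE_n=0$. For $n>\tau$ we redefine
$X_n=X(\theta_0,U_n)$. This changes neither $\tau$ nor $\cE_n$, and the bounds in (M)
now hold for every $X_n$ conditionally on $\cF_{n-1}$.

Put $a=1-\alpha$, $b=1-\beta$, $a_n=a_{n,n}$, and $b_n=b_{n,n}$. Then for $n\ge2$,
\[
 m_n=(1-a_n)m_{n-1}+a_nX_n,\qquad v_n=(1-b_n)v_{n-1}+b_nX_n^2 .
\]
From $1/a_n=\sum_{k=0}^{n-1}\alpha^k$, $a_n-a=a_n\alpha^n$, and the same identities for
$b_n$, we see that $a_n,b_n$ are non-increasing, that $na_n,nb_n$ are non-decreasing,
and that
\begin{equation}\label{eq:weights}
 b_n\le a_n,\qquad a\le a_n\le a+\tfrac1n,\qquad b\le b_n\le b+\tfrac1n,\qquad
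 1-a_{n+1}=\alpha\,\frac{a_{n+1}}{a_n}.
\end{equation}
Since $F\ge0$ has an $L$-Lipschitz gradient, for all $x,y\in\R^d$ one has
\begin{equation}\label{eq:self}
 |\nabla F(x)|^2\le2LF(x),\qquad \sqrt{F(y)}\le\sqrt{F(x)}+\sqrt{L/2}\,|y-x|.
\end{equation}
On $V$ we have $|\nabla F|^2\le dK^2$ and hence $F\le\Lambda dK^2$. Define
\[
 \hat v_n=\max\{v_n,\sigma^2/2\},\qquad H_n=(\eps+\sqrt{\hat v_n})^{-1},\qquad
 R_n=Y_n-H_nm_n ,
\]
and note that $H_n\le\sqrt2/\sigma$.

\begin{lemma}\label{le:basic}
Let $n\in\N$.
\begin{enumerate}
\item One has $|Y_n^{(i)}|\le b_n^{-1/2}$ for all $i$. This needs neither {\rm(PL)} nor
{\rm(M)}.
\item One has $\|R_n\|_{L^2}\le Cb_n^3$, $\|m_n\|_{L^2}+\|Y_n\|_{L^2}\le C$, and
$\cE_n\le C$.
\item If $\beta\ge1/2$ and $n\ge2$, then, coordinatewise,
\[
 H_n\le(1-b_n)^{-1/2}H_{n-1}\le(1+2b_n)H_{n-1},\qquad
 |H_n-H_{n-1}|\le Cb_n(1+X_n^2)H_{n-1}.
\]
\end{enumerate}
\end{lemma}

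\begin{proof}
Since $a_{n,k}\le\beta^{n-k}=b_{n,k}/b_n$, Jensen's inequality gives
$m_n^2\le v_n/b_n$. This is (i).

For (ii) we use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, successive conditioning, and
$\sum_kb_{n,k}^2\le b_n$. For $\lambda\ge0$ this yields
$\E[e^{-\lambda v_n^{(i)}}]\le\exp(-\lambda\sigma^2+\lambda^2K^4b_n/2)$. Markov's
inequality with $\lambda=\sigma^2/(2K^4b_n)$ gives
\[
 \P\bigl(v_n^{(i)}<\sigma^2/2\bigr)\le\exp\bigl(-\sigma^4/(8K^4b_n)\bigr).
\]
Outside this event $R_n^{(i)}=0$, and always
$|R_n^{(i)}|\le|Y_n^{(i)}|\le b_n^{-1/2}$. This proves the bound for $R_n$. The bound
for $m_n$ follows from (M), the bound for $Y_n$ from $Y_n=H_nm_n+R_n$, and the bound
for $\cE_n$ from \eqref{eq:self} and the boundedness of $F$ on $V$.

Item (iii) follows from $b_n\le2/3$ and
$(1-b_n)\hat v_{n-1}\le\hat v_n\le(1+2b_nX_n^2/\sigma^2)\hat v_{n-1}$.
\end{proof}

\section{The abstract recursion estimate}\label{sec:rec}

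This section proves a one-step inequality for a family of Lyapunov functions. The
coefficients are tied by one relation, which makes the leading gradient--momentum terms
cancel. They are chosen in Section~\ref{sec:comb}.

Write $f_n=-\nabla F(\theta_n)$ and
$\langle x,y\rangle_n=\sum_iH_n^{(i)}x^{(i)}y^{(i)}$, and let $\|\cdot\|_n$ be the
associated norm. Put
\[
 \E_n[\,\cdot\,]=\E[\,\cdot\,\1_{\{\tau\ge n\}}],\qquad
 \delta_n=\gamma_n+\frac{b_n^2}a .
\]
For numbers $r_n,\mu_n\ge0$ define
\begin{equation}\label{eq:Phi}
 W_n=\frac{r_n}{2a_n}\|m_n\|_n^2,\qquad
 \Phi_n=F(\theta_n)-\mu_n\langle f_n,m_n\rangle_n+W_n .
\end{equation}

\begin{prop}\label{prop:step}
There is $C_1>0$, depending only on $d,L,\Lambda,\sigma,K,\bar\gamma$, with the
following property. Let $\beta\ge1/2$, $n\ge2$, $r_n\le\min\{\gamma_n,r_{n-1}\}$, and
suppose that
\[
 \mu_{n-1}=(1-a_n)P_n,\qquad\text{where}\quad P_n=\gamma_n-r_n+\mu_n .
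\]
Then
\begin{equation}\label{eq:step}
\begin{split}
 \E_n[\Phi_n-\Phi_{n-1}]\le{}&-\tfrac9{10}a_nP_n\,\E_n\|f_{n-1}\|_{n-1}^2
 -\tfrac12a_n\E_nW_{n-1}+C_1(a_nr_n+a_n^2\delta_nP_n)\\
 &+C_1(1-a_n)^2(\gamma_nr_n+\delta_nP_n)\,\E_n\|m_{n-1}\|_{n-1}^2 .
\end{split}
\end{equation}
\end{prop}

\begin{proof}
We omit the index $n-1$ from $f$, $m$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$,
and we work on $\{\tau\ge n\}\in\cF_{n-1}$. On this event $\E[X_n|\cF_{n-1}]=f$ and
$|f|\le C$. Put $Q=(1-a_n)\|m\|+a_n$. Call a term \emph{admissible} if its
$\E_n$-expectation is at most
\[
 C(\gamma_nr_n+\delta_nP_n)\E_nQ^2+C(a_nr_n+a_n^2\delta_nP_n).
\]
Admissible terms are covered by the two terms with $C_1$ in \eqref{eq:step}.

By smoothness, $|f_n-f|\le L\gamma_n|Y_n|$. Together with $|H_nm_n|\le|Y_n|$ and
$\gamma_n+\mu_n=r_n+P_n$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{split}
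 F(\theta_n)-\mu_n\langle f_n,m_n\rangle_n\le{}&F(\theta_{n-1})
 -(r_n+P_n)\langle f,m_n\rangle_n\\
 &+(r_n+P_n)\bigl(L\gamma_n|Y_n|^2+|f||R_n|\bigr).
\end{split}
\end{equation}
The last line is admissible. Indeed, Lemma~\ref{le:basic}(ii) gives
$\E_n|Y_n|^2\le C\E_nQ^2+Cb_n^3$ and $\E|R_n|\le Cb_n^3$, and
$b_n^3\le\min\{a_n,a_n^2\delta_n\}$ by \eqref{eq:weights}.

Next, Lemma~\ref{le:basic}(iii) and the bound on the third moments give
\begin{equation}\label{eq:cross}
 \E[\langle f,m_n\rangle_n|\cF_{n-1}]\ge(1-a_n)\langle f,m\rangle+a_n\|f\|^2
 -Cb_n\|f\|Q .
\end{equation}
The last term enters \eqref{eq:taylor} with the factor $r_n+P_n$. The part
$Cr_nb_n\|f\|Q$ is admissible because $b_n\le a_n$ and $\E Q\le C$. The other part
satisfies
\[
 CP_nb_n\|f\|Q\le\tfrac1{10}a_nP_n\|f\|^2+C\delta_nP_nQ^2,
\]
by Young's inequality and $b_n^2/a_n\le\delta_n$.

Finally, $W_n\le\frac{r_n}{2a_n}(1-b_n)^{-1/2}\|(1-a_n)m+a_nX_n\|^2$. We expand the
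square. By \eqref{eq:weights},
\[
 \frac{r_n}{a_n}\,\frac{(1-a_n)^2}{(1-b_n)^{1/2}}\le\frac{r_n}{a_n}(1-a_n)^{3/2}
 \le\frac{r_{n-1}}{a_{n-1}}\Bigl(1-\frac{a_n}2\Bigr),
\]
and therefore
\begin{equation}\label{eq:kin}
 \E[W_n|\cF_{n-1}]\le(1-\tfrac12a_n)W_{n-1}+r_n(1-a_n)\langle f,m\rangle
 +Cr_n(b_n\|m\|+a_n).
\end{equation}
Again the last term is admissible.

We combine \eqref{eq:taylor}, \eqref{eq:cross}, and \eqref{eq:kin}, and we drop
$-r_na_n\|f\|^2$. The coefficient of $\langle f,m\rangle$ is
$-(1-a_n)P_n=-\mu_{n-1}$, which is its coefficient in $\Phi_{n-1}$. This proves
\eqref{eq:step}.
\end{proof}

\section{Decoupling the objective from large second moments}\label{sec:dec}

The drift in \eqref{eq:step} is weak when $v_{n-1}$ is large. This section bounds the
resulting loss. Let
\[
 D_n=\Bigl\{\max_iv_n^{(i)}>2K^2\Bigr\},\qquad
 y_n=\E\bigl[F(\theta_n)\1_{\{\tau>n\}}\1_{D_n}\bigr].
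\]
Outside $D_n$ we have $H_n\ge[\sqrt2(K+1)]^{-1}$. Since $\frac9{10}\sqrt2\ge\frac54$,
condition (PL) gives
\begin{equation}\label{eq:drift}
 \tfrac9{10}\E_n\|f_{n-1}\|_{n-1}^2\ge
 \tfrac54\eta_0\bigl(\E_nF(\theta_{n-1})-y_{n-1}\bigr).
\end{equation}
Chebyshev's inequality only yields $y_n\le Cb_n$, which would lead to a memory error of
order $1-\beta$. The next lemma does better because $F(\theta_n)$ moves slowly.

\begin{lemma}\label{le:dec}
For all $1\le l\le n$ one has
\[
 y_n\le C\Bigl(\sum_{j=1}^lb_{n,j}^2+\gamma_{l+1}+b_n\max_{l\le k<n}\cE_k\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $n$ and a coordinate $i$. For $k\le n$ put
\[
 \xi_k=(X_k^{(i)})^2-\E[(X_k^{(i)})^2|\cF_{k-1}],\qquad
 M_k=\sum_{j=1}^kb_{n,j}\xi_j,\qquad S_k=\sum_{j=1}^kb_{n,j}^2 .
\]
Then $\E[\xi_k^2|\cF_{k-1}]\le K^4$ and $S_k\le\min\{b_{n,k},b_{n,k}^2/b_k\}$. The
function $\phi(x)=\sqrt{1+x^2}-1$ satisfies $|\phi'|\le1$ and $\phi''\le1$. Hence
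\begin{equation}\label{eq:phi}
 \E[\phi(M_k)|\cF_{k-1}]\le\phi(M_{k-1})+Cb_{n,k}^2 .
\end{equation}
For $j\le k$ it follows that
\[
 \E[|X_j|\phi(M_k)]\le\E\bigl[|X_j|\bigl(\phi(M_{j-1})+b_{n,j}|\xi_j|+CS_k\bigr)\bigr]
 \le Cb_{n,k}.
\]
Moreover, $\E[|R_k|\phi(M_k)]\le\|R_k\|_{L^2}\|M_k\|_{L^2}\le Cb_k^3\sqrt{S_k}
\le Cb_{n,k}$. Since $|Y_k|\le C\sum_ja_{k,j}|X_j|+|R_k|$, we obtain
\begin{equation}\label{eq:Yphi}
 \E[|Y_k|\phi(M_k)]\le Cb_{n,k}.
\end{equation}
Let $G_k=F(\theta_k)\1_{\{\tau>k\}}$. Then $G_k\le C$ and $\E G_k\le\cE_k$, and
\eqref{eq:self} gives $G_k\le G_{k-1}+C\gamma_k|Y_k|$. By \eqref{eq:phi} and
\eqref{eq:Yphi},
\[
 \E[G_k\phi(M_k)]\le\E[G_{k-1}\phi(M_{k-1})]+Cb_{n,k}(b_n\cE_{k-1}+\gamma_k).
\]
We sum over $l<k\le n$ and use $\E[G_l\phi(M_l)]\le CS_l$. This bounds
$\E[G_n\phi(M_n)]$ by the right-hand side of the claim. On $\{v_n^{(i)}>2K^2\}$ we have
$\phi(M_n)\ge\phi(K^2)>0$, so summing over $i$ finishes the proof.
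\end{proof}

\section{Combining the estimates}\label{sec:comb}

This section proves Theorem~\ref{thm:main}. We first eliminate $y_n$ from a convolution
inequality, and then derive this inequality for RMSprop and for Adam. Let
$N=\lceil1/a\rceil$.

\begin{lemma}\label{le:close}
Let $\eta,C_2>0$, $I\ge0$, and $0<h_n\le\gamma_n$. Put $s_n=\sum_{k=2}^nh_k$ and
$\gamma_n^*=\max_{2\le j\le n}\gamma_je^{-\eta(s_n-s_j)/2}$. Suppose that for all
$n\in\N$,
\begin{equation}\label{eq:conv}
 \cE_n\le Ie^{-5\eta s_n/4}
 +C_2\sum_{j=N+1}^nh_je^{-5\eta(s_n-s_j)/4}(\delta_j+y_{j-1}).
\end{equation}
Then $\cE_n\le e_n:=Ie^{-\eta s_n}+C_*(\gamma_n^*+b^2/a)$ for all $n\in\N$, where $C_*$
depends only on $\eta$, $C_2$, and $d,L,\Lambda,\sigma,K,\bar\gamma$.
\end{lemma}

\begin{proof}
In this proof $C$ may also depend on $\eta$ and $C_2$, but not on $I$ or $C_*$. For
$k\le j$ we have
\begin{equation}\label{eq:slow}
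 \gamma_k^*\le e^{\eta(s_j-s_k)}\gamma_j^*,\qquad e_k\le e^{\eta(s_j-s_k)}e_j .
\end{equation}
We argue by induction. The claim is clear for $n\le N$. Let $n>N$ and assume
$\cE_k\le e_k$ for all $k<n$.

Fix $N<j\le n$ and let $l\ge1$ be minimal with $s_{j-1}-s_l\le1$. Then
$\gamma_{l+1}\le C\gamma_j^*$. By \eqref{eq:slow} and Lemma~\ref{le:basic}(ii),
$\cE_k\le C\min\{1,e_j\}\le C\sqrt{e_j}$ for $l\le k<j$. If $l=1$, then
$\sum_{k\le l}b_{j-1,k}^2\le4b_j^2$. If $l\ge2$, then
$1<s_{j-1}-s_{l-1}\le(j-l)\gamma_l$. The weights $b_{j-1,k}$ are non-decreasing in $k$
and sum to one, so in this case
\[
 \sum_{k\le l}b_{j-1,k}^2\le b_{j-1,l}\le\frac1{j-l}\le\gamma_l\le C\gamma_j^* .
\]
Lemma~\ref{le:dec} thus gives $y_{j-1}\le C(\gamma_j^*+b_j^2+b_j\sqrt{e_j})$. By
Young's inequality and \eqref{eq:weights}, for every $\zeta\in(0,1]$,
\[
 \delta_j+y_{j-1}\le C\zeta e_j
 +\frac C\zeta\Bigl(\gamma_j^*+\frac{b^2}a+\frac1{aj^2}\Bigr).
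\]
We insert this into \eqref{eq:conv}. Put $z=e^{-\eta s_n/4}$. Comparison with an
integral gives $\sum_{j=2}^nh_je^{-\eta(s_n-s_j)/4}\le C(1-z)$. Also
$h_je^{-5\eta(s_n-s_j)/4}\le\gamma_n^*$ and $\sum_{j>N}(aj^2)^{-1}\le1$. With
\eqref{eq:slow} we obtain
\[
 \cE_n\le zIe^{-\eta s_n}+C\zeta(1-z)e_n
 +\frac C\zeta\Bigl(\gamma_n^*+\frac{b^2}a\Bigr).
\]
Choose $\zeta$ with $C\zeta\le1/2$ and then $C_*=2C/\zeta$. The right-hand side is then
at most $e_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta<1/2$, then $b^2/a\ge1/4$, and both claims follow from $\cE_n\le C$. Let
$\beta\ge1/2$.

\smallskip
\emph{Step 1. RMSprop.} Let $\alpha=0$, so that $a_n=N=1$. Proposition~\ref{prop:step}
with $r_n=\mu_n=0$ and \eqref{eq:drift} give
\[
 \cE_n\le e^{-5\eta_0\gamma_n/4}\cE_{n-1}+C\gamma_n(\delta_n+y_{n-1}),\qquad n\ge2 .
\]
By \eqref{eq:self} and $|Y_1|\le\sqrt d$, we have
$\cE_1\le I:=[\sqrt{F(\theta_0)}+\gamma_1\sqrt{Ld/2}]^2$. Iteration yields
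\eqref{eq:conv} with $h_n=\gamma_n$ and $\eta=\eta_0$. Lemma~\ref{le:close} proves
item (ii).

For item (i) let $\alpha\le\beta$ be arbitrary and put
\[
 \gamma_0=\min\{1,(32C_1)^{-1}\},\qquad A=\max\{5,160C_1,300L/\sigma\},\qquad
 h_n=\min\{\gamma_n,a\}.
\]
Suppose that the coefficients in Proposition~\ref{prop:step} satisfy
$\delta_nP_n\le5r_n/A$. Since $a_n\ge a_{n-1}/2$, we then have
$C_1(\gamma_nr_n+\delta_nP_n)\le r_n/16\le a_nr_{n-1}/(8a_{n-1})$, and \eqref{eq:step}
becomes
\begin{equation}\label{eq:step2}
 \E_n[\Phi_n-\Phi_{n-1}]\le-\tfrac9{10}a_nP_n\E_n\|f_{n-1}\|_{n-1}^2
 -\tfrac14a_n\E_nW_{n-1}+C_1(a_nr_n+a_n^2\delta_nP_n).
\end{equation}

\smallskip
\emph{Step 2. The energy is bounded.} First take $r_n=\gamma_n$ and $\mu_n=0$ for all
$n$. Then $P_n=0$, and $\Phi_n$ equals
\[
 \Psi_n:=F(\theta_n)+\frac{\gamma_n}{2a_n}\|m_n\|_n^2 .
\]
Since $F$ is bounded on $V$, \eqref{eq:step2} gives
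$\E_n\Psi_n\le(1-a_n/4)\E_{n-1}\Psi_{n-1}+Ca_n$. As $\E_1\Psi_1\le C$, induction yields
$\E_n\Psi_n\le C$ for all $n$.

\smallskip
\emph{Step 3. The coefficients from time $N$ on.} For $n\ge N$ we now take
\[
 g_n=\frac{a\gamma_n}{a+A\delta_n},\qquad
 r_n=\gamma_n-g_n=\frac{A\delta_ng_n}a,\qquad
 \mu_n=\sum_{j>n}g_j\prod_{k=n+1}^j(1-a_k).
\]
The sequence $r_n=\gamma_nA\delta_n/(a+A\delta_n)$ is non-increasing. Moreover
$P_n=g_n+\mu_n$ and $\mu_{n-1}=(1-a_n)P_n$, so Proposition~\ref{prop:step} applies for
$n>N$. For $n\ge N$ we have $b_n\le a_n\le2a$. Hence
$\gamma_n\le\delta_n\le5\max\{\gamma_n,a\}$ and
\begin{equation}\label{eq:gh}
 \frac{h_n}{1+5A}\le g_n\le\min\{\gamma_n,a/A\}\le h_n .
\end{equation}
Let $j\ge n\ge N$. From $a/g_j=a/\gamma_j+A+Ab_j^2/(a\gamma_j)$ and $jb_j\ge nb_n$ we
get $g_j\le(j/n)^2g_n\le(1+a(j-n))^2g_n$. Since $1-a_k\le\alpha$,
\[
 P_n\le g_n\sum_{k\ge0}\alpha^k(1+ak)^2=\frac{1+3\alpha+\alpha^2}a\,g_n\le\frac{5g_n}a .
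\]
It follows that
\begin{equation}\label{eq:coef}
 P_n\le1,\quad \delta_nP_n\le\frac{5r_n}A,\quad a_nP_n\le10h_n,\quad
 a_nr_n\le2A\delta_nh_n,\quad \frac{a_n\mu_n^2}{r_n}\le\frac{50}A .
\end{equation}
By \eqref{eq:self}, $\|f_n\|_n^2\le2\sqrt2\,LF(\theta_n)/\sigma$. Young's inequality and
the choice of $A$ therefore give
\[
 \mu_n|\langle f_n,m_n\rangle_n|\le\tfrac12W_n+\frac{a_n\mu_n^2}{r_n}\|f_n\|_n^2
 \le\tfrac12\bigl(W_n+F(\theta_n)\bigr).
\]
Thus, on the whole probability space,
\begin{equation}\label{eq:equiv}
 \tfrac12\bigl(F(\theta_n)+W_n\bigr)\le\Phi_n\le\tfrac32\bigl(F(\theta_n)+W_n\bigr)
 \le\tfrac32\Psi_n .
\end{equation}

\smallskip
\emph{Step 4. Iteration.} Put $\kappa=\min\{5\eta_0/6,1/6\}$. By \eqref{eq:step2},
\eqref{eq:drift}, \eqref{eq:coef}, and \eqref{eq:equiv}, for $n>N$ we have
\[
 \E_n\Phi_n\le(1-\kappa a_nP_n)\E_n\Phi_{n-1}+Ch_n(\delta_n+y_{n-1}).
\]
Here $\E_n\Phi_{n-1}\le\E_{n-1}\Phi_{n-1}$, because $\Phi_{n-1}\ge0$. The identity
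$a_kP_k=g_k+\mu_k-\mu_{k-1}$, the bound $\mu_j\le1$, and \eqref{eq:gh} give
\[
 \sum_{k=j+1}^na_kP_k\ge\frac{s_n-s_j}{1+5A}-1,\qquad N\le j\le n .
\]
Finally, $\E_N\Phi_N\le C$ by Step~2, $\cE_n\le2\E_n\Phi_n$, and $s_N\le(N-1)a\le1$.
Iteration yields \eqref{eq:conv} for $n>N$, with $I=C$ and
$\eta=4\kappa/(5+25A)$. For $n\le N$, \eqref{eq:conv} holds after enlarging $I$, since
$\cE_n\le C$ and $s_n\le1$. Lemma~\ref{le:close} proves item (i).
\end{proof}

\section{RMSprop without non-degeneracy}\label{sec:deg}

This section proves Theorem~\ref{thm:deg}(i). Without non-degeneracy, $v_n$ can be
arbitrarily small and a single step can have a large bias. We therefore sum over long
blocks on which the gradient is almost constant. Throughout, $\alpha=0$,
$\beta\in[1/2,1)$, $b=1-\beta$, $\ell=\ln(1/b)$, and $\varrho=b/\ell$. Constants
$C_\beta$ depend only on $\beta$.

\begin{lemma}\label{le:block}
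Let $g\in[-1,1]$ and $w_0\in[0,1]$. Let $\xi_1,\dots,\xi_T$ be $[-1,1]$-valued and
adapted to a filtration $(\mathcal G_j)$, with
$|\E[\xi_j|\mathcal G_{j-1}]-g|\le b^2/4$. Put $w_j=\beta w_{j-1}+b\xi_j^2$ and
$Z_j=\xi_j/(\eps+\sqrt{w_j})$. Then
\[
 g\,\E\sum_{j=1}^TZ_j\ge T\Bigl(\frac{g^2}{12}-32\varrho\Bigr)-C_\beta .
\]
\end{lemma}

\begin{proof}
By symmetry let $g\ge0$. We have $|Z_j|\le b^{-1/2}$ and $b^{3/2}\le2\varrho$, which
settles the case $g\le b^2$. Let $g>b^2$. Then $\E[\xi_j|\mathcal G_{j-1}]\ge3g/4$, and
so $\P(\xi_j\ge g/4\,|\,\mathcal G_{j-1})\ge g/2$. The stopping time
$\varsigma=\min\{T,\inf\{j\colon\xi_j\ge g/4\}\}$ thus satisfies $\E\varsigma\le2/b^2$,
and $w_\varsigma\ge b^5/16$ if $\varsigma<T$. All sums below run over
$\varsigma<j\le T$. For these $j$ put
\[
 u_j=\beta w_{j-1}>0,\qquad \lambda_j=\ln\frac{w_j}{u_j}\ge bZ_j^2,\qquad
 \psi(w)=\frac1{\eps+g/6+\sqrt w}.
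\]

\emph{Step 1. Telescoping.} For every continuous $\omega\ge0$ on $(0,1]$,
\[
 \sum_j\int_{u_j}^{w_j}\omega\le\sum_j\int_{u_j}^{w_{j-1}}\omega+\int_{b^5/16}^1\omega .
\]
We apply this to $1/w$, to $\psi(w)/w$, and to $-\psi'(w)$. Since $\psi$ is decreasing,
$\psi\le6/b^2$, $\ln(1/\beta)\le2b$, and $\psi(w_{j-1})\ge\sqrt\beta\,\psi(u_j)$, we
obtain
\begin{gather}
 \sum_j\lambda_j\le2bT+C_\beta,\qquad
 \sum_j\psi(w_j)\lambda_j\le2b\sum_j\psi(u_j)+C_\beta,\label{eq:tel1}\\
 \sum_j\bigl(\psi(u_j)-\psi(w_j)\bigr)\le b\sum_j\psi(u_j)+C_\beta .\label{eq:tel2}
\end{gather}

\emph{Step 2. The bias.} Let $B_j=|\xi_j|(\psi(u_j)-\psi(w_j))$. We claim that
\begin{equation}\label{eq:bias}
 g\sum_jB_j\le\frac{g^2}4\sum_j\psi(u_j)+32\varrho T+C_\beta .
\end{equation}
If $g\ge4b$, this follows from \eqref{eq:tel2}. Let $g<4b$. By \eqref{eq:tel1} it
suffices to prove that $gB_j\le16\lambda_j/\ell$. We have
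\[
 gB_j\le g\psi(u_j)|\xi_j|\bigl(1-\sqrt{u_j/w_j}\bigr)
 \le g\psi(u_j)|\xi_j|\min\{1,\lambda_j\}.
\]
If $\lambda_j\ge\ell/2$, then $g\psi\le6$ gives $gB_j\le6\le12\lambda_j/\ell$. If
$\lambda_j<\ell/2$, then $b\xi_j^2\le w_j\le b^{-1/2}u_j$. In this case
$g\psi(u_j)|\xi_j|\le4b\cdot b^{-3/4}\le16/\ell$. This proves \eqref{eq:bias}.

\emph{Step 3. Conclusion.} We have $Z_j=\xi_j\psi(w_j)+\frac g6Z_j\psi(w_j)$ and
$|Z_j|\le\frac12+\frac{\lambda_j}{2b}$. Hence \eqref{eq:tel1} gives
\[
 \sum_jZ_j\ge\sum_j\psi(u_j)\Bigl(\xi_j-\frac g4\Bigr)-\sum_jB_j-C_\beta .
\]
With \eqref{eq:bias} we get
$g\sum_jZ_j\ge g\sum_j\psi(u_j)(\xi_j-g/2)-32\varrho T-C_\beta$. The factor
$\1_{\{j>\varsigma\}}\psi(u_j)$ is $\mathcal G_{j-1}$-measurable, and $\psi(u_j)\ge1/3$.
So the first term on the right has expectation at least
$\frac{g^2}{12}(T-\E\varsigma)$. The steps $j\le\varsigma$ contribute at least
$-b^{-1/2}\E\varsigma\ge-C_\beta$.
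\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deg}(i)]
Dividing $X$, $F$, and $\eps$ by $K$ leaves the iterates unchanged and replaces
$\Lambda$ by $\Lambda K$. We may thus assume $K=1$. Fix $T\in\N$ with
$C_\beta\le\varrho T$, where $C_\beta$ is the constant of Lemma~\ref{le:block}.

Let $k$ be large, condition on $\cF_k$, and work on $\{\tau>k\}$. Put
$g=-\nabla F(\theta_k)$ and redefine $X_n=g$ for $n>\tau$; this does not affect
$\cE_{k+T}$. By Lemma~\ref{le:basic}(i),
$|\theta_{k+j}-\theta_k|\le\gamma_{k+1}T\sqrt{d/b}$ for $j\le T$. Since $\gamma_k\to0$,
for all large $k$ Lemma~\ref{le:block} applies to each coordinate, with
$\xi_j=X_{k+j}^{(i)}$ and $w_j=(1-\beta^{k+j})v_{k+j}^{(i)}$. Moreover
$|Y_{k+j}^{(i)}-Z_j|\le\beta^kb^{-1/2}$. Taylor's formula at $\theta_k$ gives
\[
 \E[F(\theta_{k+T})|\cF_k]\le F(\theta_k)
 -\gamma_{k+1}T\Bigl(\frac{|g|^2}{12}-33d\varrho-o(1)\Bigr)+\pi_k,
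\]
where $o(1)$ is deterministic and $\pi_k=dTb^{-1/2}(\gamma_{k+1}-\gamma_{k+T})$. By
(PL), for large $k$,
\[
 \cE_{k+T}\le\Bigl(1-\frac{\gamma_{k+1}T}{12\Lambda}\Bigr)\cE_k
 +\gamma_{k+1}T\bigl(33d\varrho+o(1)\bigr)+\pi_k .
\]
The sequence $(\pi_k)$ is summable. By monotonicity, $\sum\gamma_{k+1}=\infty$ along
each residue class modulo $T$. Iterating along these classes yields
$\limsup_n\cE_n\le12\cdot33\,d\Lambda\varrho$.
\end{proof}

\section{Lower bounds and examples}\label{sec:ex}

This section proves the remaining statements of the introduction. The lower bounds for
the limiting error share one argument: if the error were too small, the mean of the
iterates would drift to infinity. Here $c,C>0$ denote absolute constants.

\begin{lemma}\label{le:pert}
Let $(\xi_n)$ be real martingale differences with $1\le|\xi_n|\le2$, and let $(u_n)$ be
adapted with $|u_n|\le4$. Define $m_n,v_n,Y_n$ by \eqref{eq:adam} from
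$X_n=\xi_n-u_{n-1}$, and define $\bar m_n,\bar v_n,\bar Y_n$ in the same way from
$\xi_n$. Then $\limsup_n\E|Y_n-\bar Y_n|\le C\limsup_n\|u_n\|_{L^2}$.
\end{lemma}

\begin{proof}
Both $|m_n-\bar m_n|$ and $|\sqrt{v_n}-\sqrt{\bar v_n}|$ are at most
\[
 \Delta_n=\sum_ka_{n,k}|u_{k-1}|+\Bigl(\sum_kb_{n,k}u_{k-1}^2\Bigr)^{1/2},
\]
and $\limsup_n\|\Delta_n\|_{L^2}\le2\limsup_n\|u_n\|_{L^2}$. Since $\bar v_n\ge1$ and
\[
 (\eps+\sqrt{\bar v_n})(Y_n-\bar Y_n)=m_n-\bar m_n+Y_n(\sqrt{\bar v_n}-\sqrt{v_n}),
\]
we have $|Y_n-\bar Y_n|\le(1+|Y_n|)\Delta_n$. The proof of Lemma~\ref{le:basic}(ii),
with $\sigma=1$ and $K=6$, gives $\|Y_n\|_{L^2}\le C$. Now apply the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Sharpness of the memory error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
In both examples $u_n=\theta_n^{(1)}$, $u_0=0$, $F(\theta_n)=u_n^2/2$,
$V=\{|\theta^{(1)}|\le4\}$, and $X_n^{(1)}=\xi_n-u_{n-1}$, with $(\xi_n)$ as in
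Lemma~\ref{le:pert}. Also $\gamma_1\le a\sqrt b$ and $t_n\to\infty$.

\emph{Step 1. Reduction.} We have $|u_n-u_{n-1}|\le a$ and $\sum_ka_{n,k}(n-k)\le1/a$.
Hence $|m_n^{(1)}+u_{n-1}|\le3$. So the step points towards $0$ whenever $|u_{n-1}|>3$,
and $|u_n|\le4$ for all $n$. In particular $\tau=\infty$. Since $\E u_n$ is bounded and
$t_n\to\infty$, we must have $\limsup_n\E Y_n^{(1)}\ge0$. Lemma~\ref{le:pert} yields
\begin{equation}\label{eq:red}
 \limsup_n\sqrt{\cE_n}\ge c\liminf_n(-\E\bar Y_n).
\end{equation}
Put $\bar H_n=(\eps+\sqrt{\bar v_n})^{-1}$. Note that $\bar v_n\in[1,4]$, and that the
derivative of $v\mapsto(\eps+\sqrt v)^{-1}$ is at most $-1/36$ on $[1,4]$.

\emph{Step 2. Skewed noise.} In item (i), $\xi_n=U_n$. Changing $\xi_k$ from $-1$ to $2$
increases $\bar v_n$ by $3b_{n,k}$. Thus
$\E[\xi_k\bar H_n]\le-\frac23\cdot\frac{3b_{n,k}}{36}$, and
\[
 -\E\bar Y_n\ge\frac1{18}\sum_ka_{n,k}b_{n,k}\longrightarrow
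 \frac{ab}{18(1-\alpha\beta)}\ge\frac b{36}.
\]
With \eqref{eq:red} this proves (i), and also (ii) for $\alpha<1/2$.

\emph{Step 3. Noise which reacts to the momentum.} Let $\alpha\ge1/2$ and let $U$ be a
uniform random sign. Put $\xi_n=S_nU_n$, where $S_n=2$ if $\bar m_{n-1}>0$ and $S_n=1$
otherwise, with $\bar m_0=0$. Then $\bar v_n$ is $\cF_{n-1}$-measurable, and
$\bar m_{n-1}(\bar v_n-\bar v_{n-1})\ge0$ for $n\ge2$. The quantity
$J_n=\bar H_n+\bar v_n/36$ is a non-increasing function of $\bar v_n$. Hence
\[
 \E[\bar m_nJ_n]=(1-a_n)\E[\bar m_{n-1}J_n]\le(1-a_n)\E[\bar m_{n-1}J_{n-1}].
\]
As $\E[\bar m_1J_1]=0$, we get $-\E\bar Y_n\ge z_n/36$, where
$z_n=\E[\bar m_n\bar v_n]$. Since $\E\bar m_{n-1}=0$,
\[
 z_n=(1-a_n)\bigl((1-b_n)z_{n-1}+\tfrac32b_n\E|\bar m_{n-1}|\bigr).
\]
Let $q_n=\sum_ka_{n,k}^2$, which tends to $a/(1+\alpha)$. Then $\E\bar m_n^2\ge q_n$,
and Burkholder's inequality gives $\E\bar m_n^4\le Cq_n^2$. By H\"older's inequality,
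$\E|\bar m_n|\ge c\sqrt{q_n}$. Therefore
\[
 \liminf_nz_n\ge c\,\frac{\alpha b\sqrt a}{1-\alpha\beta}\ge\frac c4\,\frac b{\sqrt a}.
\]
By \eqref{eq:red}, it remains to realize $(\xi_n)$ through an innovation.

\emph{Step 4. Storing the past in a second coordinate.} Let $\theta_0^{(2)}=0$,
$X_1^{(2)}=\lambda U_1$, and $X_n^{(2)}=U_n$ for $n\ge2$. Choose $\lambda\in[1,2]$
outside a countable set, so that $m_n^{(2)}$ never vanishes. Since $v_n^{(2)}$ is
deterministic, $Y_n^{(2)}$ is a non-zero function of the word $(U_1,\dots,U_n)$ which
changes when $U_n$ is flipped.

We choose the step sizes inductively so that distinct words, including the empty one,
lead to distinct positions $\theta^{(2)}$. If this holds for all words of length less
than $n$, then it holds up to length $n$ for all but finitely many values of
$\gamma_n$. We may therefore take $\gamma_n\in(\frac1{n+n_0+1},\frac1{n+n_0})$, with
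$n_0$ as large as we wish.

Now $S_n=S(\theta_{n-1}^{(2)})$ for a function $S\colon\R\to\{1,2\}$ which equals $1$
outside a countable set. The measurable map
\[
 X(\theta,U)=\Bigl(S(\theta^{(2)})U-\theta^{(1)},\;
 \bigl(1+(\lambda-1)\1_{\{\theta^{(2)}=0\}}\bigr)U\Bigr)
\]
generates the process above, and it satisfies (PL) and (M) with the stated constants.
\end{proof}

\subsection{Sharpness of the moment assumption}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $d=1$, $F(\theta)=\theta^2/2$, $V=[-2,2]$, $\theta_0=1$, $\alpha=0$, and $\eps=1$.
We use a constant step size $\gamma$ and let $\gamma\to0$. Put
\[
 \lambda=\ln(1/\gamma),\quad n=\lceil\lambda^2/\gamma\rceil,\quad \beta=1-1/n,\quad
 S=\lambda^3\sqrt n,\quad q=S^{-p}.
\]
Let $X(\theta,U)=U-\theta$, where $U$ is symmetric with $\P(|U|=S)=q$ and
$\P(|U|=1)=1-q$. On $V$ we have $\|X\|_{L^2}\ge1$ and $\|X\|_{L^p}\le4$. For any fixed
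constants, the right-hand sides of \eqref{eq:main} and \eqref{eq:main2} at time $n$ are
$O(\gamma)$.

Consider the event that $|U_k|=S$ for exactly one $k\le n$, and that this $k$ is at most
$1/(12\gamma)$. On this event the steps before time $k$ have total length at most $1/4$.
Step $k$ has length at most $\gamma\sqrt n\to0$. For $k<j\le n$ we have
$v_j\ge\beta^n(S-2)^2/n\ge\lambda^6/16$, so the later steps have total length at most
$12\gamma n/\lambda^3\to0$. Thus $\tau>n$ and $\theta_n\ge1/2$ for small $\gamma$.

Since $nq\to0$, the event has probability at least
$cq/\gamma\ge c\gamma^{p/2-1}\lambda^{-4p}$. As $p<4$, we get $\cE_n/\gamma\to\infty$.
\end{proof}

\subsection{Sharpness in the degenerate case}

\begin{proof}[Proof of Theorem~\ref{thm:deg}(ii)]
Let $b$ be small and let $\ell,\varrho$ be as in Section~\ref{sec:deg}. Let $U=(B,\xi)$,
where $B$ is a Bernoulli variable with mean $\varrho$ and $\xi$ is an independent uniform
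sign. With $u=\sqrt\varrho\,\theta^{(1)}+\theta^{(2)}$ put
\[
 F(\theta)=\frac{u^2}2,\qquad X(\theta,U)=\bigl(\varrho-B-\sqrt\varrho\,u,\;\xi-u\bigr),
 \qquad V=\{|u|\le3\},\qquad\theta_0=0 .
\]
The assumptions of item (i) hold with the stated constants, and
\begin{equation}\label{eq:u}
 u_n-u_{n-1}=\gamma_n\bigl(\sqrt\varrho\,Y_n^{(1)}+Y_n^{(2)}\bigr)\in[-1,1].
\end{equation}
If $\tau\ge n$ and $|u_{n-1}|\ge2$, then $Y_n^{(2)}$ points towards $0$ and
$|Y_n^{(2)}|\ge1/5$, while $\sqrt\varrho\,|Y_n^{(1)}|\le\ell^{-1/2}\le1/5$. Hence
$\tau=\infty$. Define $\kappa\ge0$ by $\limsup_n\E u_n^2=\kappa^2\varrho$. We have to show
that $\kappa\ge c$.

\emph{The second coordinate.} Here $\bar Y_n=\xi_n/(1+\eps)$ is centered, so
Lemma~\ref{le:pert} gives $\limsup_n|\E Y_n^{(2)}|\le C\kappa\sqrt\varrho$.

\emph{The first coordinate near the minimizers.} Let $T=\lceil3/\varrho\rceil$ and
$G_n=\{|u_{n-T}|\le\sqrt\varrho/4\}$. For large $n$, on $G_n$ we have
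$|u_k|\le\sqrt\varrho/2$ for $n-T\le k<n$. So for $n-T<k\le n$, $B_k=0$ implies
$X_k^{(1)}\in[\varrho/2,3\varrho/2]$. With probability $(1-\varrho)^T\ge e^{-4}$,
independently of $G_n$, all these $B_k$ vanish. In that case, since $\beta^T\le b^3$,
\[
 v_n^{(1)}\le\tfrac94\varrho^2+16\beta^T\le4\varrho^2,\qquad\text{and so}\qquad
 Y_n^{(1)}\ge\tfrac16 .
\]
On $G_n$, $Y_n^{(1)}$ is negative only if $B_n=1$. With $c_0=e^{-4}/7$ we obtain
\[
 \E[Y_n^{(1)}\1_{G_n}]\ge\bigl(e^{-4}/6-\varrho b^{-1/2}\bigr)\P(G_n)\ge c_0\P(G_n).
\]
By Markov's inequality, $\limsup_n\P(G_n^c)\le16\kappa^2$.

\emph{The first coordinate elsewhere.} Put $w_n=(1-\beta^n)v_n^{(1)}\in(0,16]$. Then
$w_1\ge b\varrho^2$, and for $n\ge2$,
\[
 (Y_n^{(1)})^2\le\frac1b\ln\frac{w_n}{\beta w_{n-1}}\le2+\frac1b\ln\frac{w_n}{w_{n-1}}.
\]
Since $(\gamma_n)$ is non-increasing, summation by parts gives
$\sum_{k\le n}\gamma_k(Y_k^{(1)})^2\le2t_n+C_\beta$. By the Cauchy--Schwarz inequality,
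\[
 \limsup_n\frac1{t_n}\sum_{k=T}^n\gamma_k\E\bigl[|Y_k^{(1)}|\1_{G_k^c}\bigr]
 \le4\sqrt2\,\kappa .
\]

We sum \eqref{eq:u}, take expectations, and divide by $t_n\sqrt\varrho$. Since $u_n$ is
bounded, the three estimates give
$0\ge c_0(1-16\kappa^2)-4\sqrt2\,\kappa-C\kappa$. Hence $\kappa\ge c$.
\end{proof}

\subsection{Linear least squares}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
We have $F(\theta)=|M(\theta-\theta_*)|^2$ for a solution $\theta_*$ of the normal
equation. So (PL) holds with $L=2\|M^{\mathsf T}M\|$ and $\Lambda=1/(4\lambda_*)$, where
$\lambda_*$ is the smallest positive eigenvalue of $M^{\mathsf T}M$. The variance of
$X^{(i)}(\theta,U)$ is positive and independent of $\theta$, and its fourth moment is
bounded on $V$. Thus (M) holds and Theorem~\ref{thm:main}(i) applies.

With $h_k=\min\{\gamma_k,a\}$, the sequence $k^\nu h_k$ is non-decreasing, so
$s_n\le nh_n/(1-\nu)$. For $j\le n/2$ this gives $s_n-s_j\ge nh_n/2\ge(1-\nu)s_n/2$. For
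$j>n/2$ we have $\gamma_j\le2\gamma_n$. The maximum in \eqref{eq:main} is therefore at
most $2\gamma_n+\gamma_0e^{-\eta(1-\nu)s_n/4}$. The claim follows after decreasing
$\eta$.
\end{proof}

\end{document}
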